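# Exponential Lower Bounds for Online Minimization of Polarization and Disagreement under Approximate Edge Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Cinus et al. (2026) showed that polarization and disagreement in the Friedkin–Johnsen model can be minimized with $\sqrt T$ regret from scalar feedback, without knowing the innate opinions. Their learner knows every edge weight exactly. We study how far this requirement can be relaxed. Suppose that interventions add known edges to one fixed base graph on $n$ agents, whose weights are known up to a factor $1\pm\delta$. For every fixed $\delta\in(0,1/2]$ and large $n$, we prove that the minimax regret is $\Theta(nT)$ for all $T\le\exp(n^{1/11})$. This is the order of the largest possible regret. The constants do not depend on $\delta$, and the result holds for noiseless feedback. If the opinions are revealed, the minimax regret is $\Theta(\delta nT)$, a rate attained by ignoring the feedback. Finally, if the base graph has $m$ edges and $\delta=m^{-a}$, the best exponent in a regret bound $\mathrm{poly}(n)T^\beta$ lies between $\frac12+\frac1{4a+2}$ and $\frac12+\frac1{4a}$.

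## 1 Introduction

A social platform can change how divided its users are by changing who hears from whom. The Friedkin–Johnsen (FJ) model describes this effect through two inputs: a weighted network and a vector of innate opinions (Friedkin and Johnsen, 1990). Musco et al. (2018) and Zhu et al. (2021) optimized the resulting polarization and disagreement with both inputs known.

Cinus et al. (2026) removed the need to know the opinions. In their problem, OPD-Min, a learner repeatedly chooses from a finite set of interventions and sees a noisy value of the objective. They obtain regret $\widetilde O(\max\{1/\kappa,\sqrt n\}\sqrt{nT})$ for large $T$, where $\kappa$ measures the diversity of the interventions. Even without diversity, their reduction to linear bandits gives $\widetilde O(\mathrm{poly}(n)\sqrt T)$ regret.

The reduction computes its features from the exact edge weights. A platform may know the links that it adds, but it can only estimate the strength of existing relationships. One would expect small errors here to be harmless. A relative error $\delta$ moves each loss by at most $\delta n$. The errors are also fixed, few in number and shared by all interventions, so one might hope to learn them. We show that both expectations fail.

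**Our Contributions.**

1. We construct instances with $K=\exp(n^{\Omega(1)})$ interventions in which all but one have *exactly* the same loss, and the remaining one is better by $n/120$. The weights are within $1\pm\delta$ of their known values, for an arbitrarily small constant $\delta$ (Proposition 3).

2. For such $K$, we determine the minimax regret up to universal constants, for every horizon and noise level, with unknown and with known opinions (Theorem 4.1). No bound $\mathrm{poly}(n)T^{1-c}$ with $c>0$ is possible when $\delta=n^{-o(1)}$. Regret remains linear even if the learner has both the true opinions and a diverse exploration design (Proposition 4).

3. We show that sufficiently small inverse-polynomial errors restore bounds of the form $\mathrm{poly}(n)T^{1-c}$. However, no inverse-polynomial accuracy restores $\mathrm{poly}(n)\sqrt T$ (Theorem 4.2).

**Technical Challenges.** Lower bounds for misspecified linear bandits use nearly orthogonal features and let an adversary erase the small signal at each wrong arm (Du et al., 2020; Lattimore et al., 2020). That adversary chooses exponentially many errors. Ours chooses at most $n$ weights, and the learner knows how they affect every arm. These weights must erase all the signals simultaneously.

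There are two obstacles. First, weights influence the loss through a matrix inverse, whose expansion contains many unwanted terms that reveal information. We cancel these terms by impedance matching. Second, an interaction among $j$ errors is damped by $\delta^j$. We overcome this with a code whose off-diagonal agreements are an analytic function of a small, locally computable quantity. Appendix A discusses related work and the origins of these tools.

## 2 Background

### 2.1 The FJ Model and the Objective

Consider an undirected weighted graph on $n$ agents with Laplacian $L$. The innate opinions $s\in[-1,1]^n$ are mean-centered, that is, $\mathbf 1^\top s=0$. The equilibrium is $z=Xs$, where $X=(I+L)^{-1}$ is the *forest matrix*. Polarization plus disagreement equals
$$\|z\|^2+z^\top Lz=s^\top(I+L)^{-1}s\in[0,n].$$

### 2.2 Sensitivity to the Weights

**Observation 1.** If two weight vectors satisfy $|w_e-w'_e|\le\gamma w'_e$ for all edges, with $\gamma\le1$, then their objective values satisfy $|f-f'|\le\gamma n$.

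Indeed, $(1-\gamma)(I+L')\preceq I+L\preceq(1+\gamma)(I+L')$, which gives $(1-\gamma)f\le f'\le(1+\gamma)f$.

## 3 Problem Formulation

**Online Learning Protocol.** A *problem* consists of a base graph with $m$ edges and nominal weights $\bar w$, a tolerance $\delta\in(0,1/2]$, and $K$ Laplacians $H_x$ describing the edges added by each intervention. The learner knows all of these, as well as $T$ and the noise level $\sigma\ge0$.

The environment fixes opinions $s$ and *admissible* weights $w$, meaning $|w_e-\bar w_e|\le\delta\bar w_e$ for each edge. Writing $L_w$ for the true base Laplacian, intervention $x$ has loss
$$f(x)=s^\top(I+L_w+H_x)^{-1}s.$$
We require each graph $L_w+H_x$ to be connected. In round $t$, the learner chooses $x_t$ and observes $f(x_t)$ plus independent $N(0,\sigma^2)$ noise. Setting $\delta=0$ recovers OPD-Min.

**Objective and Regret.** Let $R_T=\sum_{t\le T}(f(x_t)-\min_xf(x))$, and define
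$$\mathfrak R_T=\sup_{\text{problems}}\ \inf_{\text{learners}}\ \sup_{s,w}\ \mathbb E R_T,$$
where the problems have the given $n,K,\delta$. Let $\mathfrak R_T^{\rm known}$ be the same quantity when the learner is also told $s$. Learners may be randomized and computationally unbounded.

## 4 Construction and Regret Analysis

We index both interventions $x$ and environments $\theta$ by a finite set $\Omega$. The aim is a loss that depends only on whether $x=\theta$. Throughout, $\varepsilon=\delta/30$.

### 4.1 Stage 1: Networks That Evaluate Polynomials

**Definition 1 (Lookup).** A function $g:\Omega\times\Omega\to[-1,1]$ is an *$(M,B)$-lookup* if
$$g(x,\theta)=\frac1M\sum_{i=1}^M\phi_{i,h_i(x)}(\theta)$$
for some maps $h_i:\Omega\to[B]$ and $\phi_{i,b}:\Omega\to\{-1,1\}$.

Thus the environment fills an $M\times B$ table with signs, and the intervention averages one entry from each row. We store each sign in the weight errors of a four-cycle. Connectivity will be imposed later.

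**Proposition 1 (Realization).** *Let $g_1,\dots,g_k$ be $(M,B)$-lookups, let $N\ge M$ be an integer, and let $\sum_{j=1}^k|c_j|\le1$. Consider a base graph consisting of $kMB$ disjoint four-cycles and $4N$ isolated agents. There are nominal weights, admissible weights $w(\theta)$, Laplacians $H_x$, and one mean-centered vector $s$ such that*
$$s^\top(I+L_{w(\theta)}+H_x)^{-1}s=N+\frac N{10}\sum_{j=1}^kc_j\varepsilon^j\prod_{l=1}^jg_l(x,\theta)$$
*for all $x,\theta$. The opinions are $\pm1$ on the isolated agents and zero on the cycles.*

The proof is in Appendix B.

### 4.2 Stage 2: Erasing Partial Agreement

Fix an integer $d\ge2$ and a power of two $q\in[600d^2/\delta,\,1200d^2/\delta]$. Let $\Omega$ be the set of polynomials over $\mathbb F_q$ in $d$ variables with degree less than $d$ in each variable. Then $|\Omega|=q^{d^d}$. Define the agreement
$$\alpha(x,\theta)=\Pr_{z\in\mathbb F_q^d}[x(z)=\theta(z)].$$

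A loss that decreases with $\alpha$ would guide the learner towards $\theta$. The next result shows that a polynomial of the kind allowed by Proposition 1 removes this guidance.

**Proposition 2 (Exact Cancellation).** *Let $k=d^2q^{d-1}$. There are a $(2d^2q^{2d-1},q^{2d})$-lookup $g$ and coefficients with $\sum_{j=1}^k|a_j|\le1/2$ such that, for all $x,\theta\in\Omega$,*
$$\alpha(x,\theta)-\sum_{j=1}^ka_j\big(\varepsilon g(x,\theta)\big)^j=\mathbb 1[x=\theta].$$

The proof is in Appendix C. We let the unknown opinions produce the first term and the weight errors produce the sum. This division makes the gap in part (i) below independent of $\delta$.

### 4.3 Regret Analysis

We use the following condition on the problem size: for some integer $d\ge2$,
$$n\ge(1200d^2/\delta)^{5d},\qquad 2\le K\le(600d^2/\delta)^{d^d}.\tag{1}$$

**Proposition 3 (Hard Instances).** *Assume (1).*

*(i) For every $0<\Delta\le n/120$, there are a problem with $m\le n$, environments $(s(\theta),w(\theta))_{\theta\in[K]}$, and a number $f_0$ such that*
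$$f_\theta(x)=f_0-\Delta\,\mathbb 1[x=\theta]\qquad(x,\theta\in[K]).\tag{2}$$

*(ii) If $\Delta\le\delta n/6000$, this can be achieved with the same opinion vector in all environments.*

*In both cases the opinions lie in $\{-1,0,1\}$, and at least half are nonzero.*

**Theorem 4.1 (Minimax Regret).** *Assume (1). For all $T\ge1$ and $\sigma\ge0$, up to universal constants,*
$$\mathfrak R_T\asymp\min\{nT,\ nK+\sigma\sqrt{KT}\},\qquad
\mathfrak R_T^{\rm known}\asymp\min\{\delta nT,\ \delta nK+\sigma\sqrt{KT}\}.$$

These are the rates of unstructured $K$-armed bandits whose means range over intervals of length $n$ and $\delta n$. In the worst case, the rank-one structure therefore saves only a constant factor.

**Corollary 1 (Linear Regret).** *In each of the following cases, for all large $n$ and a suitable $K$, we have $\mathfrak R_T\asymp nT$ and $\mathfrak R_T^{\rm known}\asymp\delta nT$:*

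*(a) $\delta$ is fixed and $T\le\exp(n^{1/11})$;*

*(b) $\delta=n^{-o(1)}$ and $T\le n^C$, for any fixed $C$.*

Cinus et al. assume restricted strong convexity of the exploration design. Every forest matrix is orthogonal to $s\mathbf 1^\top+\mathbf 1s^\top$, so we measure curvature on matrices that annihilate $\mathbf 1$. Inverse-polynomial curvature on all such matrices does not prevent linear regret.

**Proposition 4 (Diversity Does Not Suffice).** *The lower bound on $\mathfrak R_T^{\rm known}$ still holds after adding $\binom n2+1$ interventions that support a fixed distribution with*
$$\mathbb E\langle X,Z\rangle^2\ge cn^{-6}\|Z\|_F^2\qquad\text{for all symmetric }Z\text{ with }Z\mathbf 1=0.$$
*Here $c>0$ is universal, and the forest matrix $X$ may be computed from either the nominal or the true weights.*

These four results are proved in Appendix D.

We next consider more accurate weights. Fix $\sigma=1$. Let $\beta(a)$ be the infimum of the exponents $\beta$ with the following property: for some $C$, every problem with $m\ge2$ and $\delta\le m^{-a}$ admits expected regret at most $Cn^CT^\beta$ at every horizon.

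**Theorem 4.2 (Inverse-Polynomial Accuracy).** *For every $a>0$,*
$$\frac12+\frac1{4a+2}\le\beta(a)\le\frac12+\frac1{4a}.$$
*Moreover, for every $\delta\le1/2$ and $T\ge2$, expected regret $O(n^3\,2^{m/2}\,T^{3/4}\log T)$ is achievable.*

The proof is in Appendix E. The last statement shows that for $m\le n$, regret of order $nT$ cannot persist beyond $T=2^{O(n)}$. The horizon in Corollary 1(a) thus has the right form, $\exp(n^{\Theta(1)})$.

**Remark 1.** The lower bounds are asymptotic, and we have not optimized their constants. They use specially designed intervention sets with weights of size $O(n)$. They concern $\delta>0$ and do not contradict the theorem of Cinus et al.

## 5 Conclusion

Polynomial regret guarantees for OPD-Min over general intervention sets depend on nearly exact knowledge of the network. Unknown opinions alone cost $\widetilde O(\mathrm{poly}(n)\sqrt T)$, and approximate weights alone cost $O(\delta nT)$. Together they cost $\Theta(nT)$ for $\exp(n^{\Omega(1)})$ rounds, however small the constant $\delta$ is.

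The exact value of $\beta(a)$ remains open, including whether it equals one for small $a$. It would also be useful to identify natural discrete intervention sets that tolerate constant errors.

# Appendix

## A Comparison with Existing Lower Bounds

With exact features, low-rank bandits have regret polynomial in the dimension (Lu et al., 2021), so their lower bounds cannot imply ours. Gleich et al. (2026) and Wang et al. (2026) study treatment assignment under network interference, which is a different reward model.

The closest results are those of Du et al. (2020) and Lattimore et al. (2020), from whom we take the plan of erasing small correlations. Their classes contain *every* function uniformly close to a linear one. Our class is correctly specified, has at most $2n$ parameters, and is prescribed by the FJ model. Exponential lower bounds for correctly specified models are known for neural-network bandits (Dong et al., 2021), where a ReLU can be flat at wrong actions. Our loss is analytic in the parameters and within $\delta n$ of a linear bandit.

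Several tools are classical. Representing signed couplings by pairs of vertices is Gremban's (1996) reduction. Our four-cycle is a constant-resistance lattice section (Zobel, 1928), and the Cayley transform below is the usual conversion between scattering and admittance matrices. Examining polynomials along axis-parallel lines goes back to Babai et al. (1991). Certifying the distance of a code through a quadratic inequality is familiar from expander codes; see Jeronimo et al. (2023). To our knowledge, the exact cancellation in Proposition 2 and its realization by small weight errors are new.

## B Proof of Proposition 1

**Ports.** A *port* $p$ is a pair of agents $p^+,p^-$. For a vector $y$ indexed by ports, let $\tilde y$ have value $\pm y_p$ at $p^\pm$. Say that a Laplacian $L$ *acts as* $Q$ if $L\tilde y=\widetilde{Qy}$ for all $y$. In that case,
$$\tilde y^\top(I+L)^{-1}\tilde y=2y^\top(I+Q)^{-1}y.\tag{3}$$
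With edges of weight $c$, we have three basic actions:

- The *parallel* edges $p^+p'^+$ and $p^-p'^-$ act as $c(e_p-e_{p'})(e_p-e_{p'})^\top$.
- The *crossed* edges $p^+p'^-$ and $p^-p'^+$ act as $c(e_p+e_{p'})(e_p+e_{p'})^\top$.
- The edge $p^+p^-$ acts as $2c\,e_pe_p^\top$.

Consequently, every symmetric $Q$ with $Q_{pp}\ge\sum_{p'\ne p}|Q_{pp'}|$ for all $p$ is the action of a Laplacian.

Create a set $O_0$ of $N$ source ports and a set $U_*$ of $N$ sink ports. Call these ports *terminals*, and let $\Pi$ be the coordinate projection onto them. For each *cell* $(j,i,b)\in[k]\times[M]\times[B]$, create one input port and one output port. Set
$$y=\mathbf 1_{O_0}+\mathbf 1_{U_*},\qquad s=\tilde y.$$
Let $D$ be diagonal, equal to $2$ on terminals and $2N/M\ge2$ elsewhere. Write $\mathcal C(S)=(I-S)(I+S)^{-1}$.

**The base graph.** Let $h^{(j)}_i$ and $\phi^{(j)}_{i,b}$ describe $g_j$. Join the two ports of each cell by both parallel and crossed edges, all of nominal weight $N/M$. These form a four-cycle. In environment $\theta$, put
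$$\gamma=\frac\delta3\phi^{(j)}_{i,b}(\theta),\qquad\lambda=\frac{1+\gamma}{1-\gamma}.$$
Multiply the parallel weights by $\lambda$ and the crossed weights by $1/\lambda$. This is admissible because $(1+\delta/3)/(1-\delta/3)\le1+\delta$.

The action of the cycle has eigenvalue $2N/(M\lambda)$ on $(1,1)$ and $2N\lambda/M$ on $(1,-1)$. Let $\Gamma$ have the block $\begin{pmatrix}0&\gamma\\ \gamma&0\end{pmatrix}$ on each cell and vanish on terminals. Comparing eigenvalues shows that $L_{w(\theta)}$ acts as
$$D(\mathcal C(\Gamma)-\Pi).$$

**The interventions.** Given $x$, let $U_j$ and $O_j$ be the input and output ports of the $M$ cells $(j,i,h_i^{(j)}(x))$. For disjoint sets $U,O$, define
$$W_{U,O}=\frac{\mathbf 1_U\mathbf 1_O^\top}{|O|}+\frac{\mathbf 1_O\mathbf 1_U^\top}{|U|},
\qquad
S=\frac1{10}\sum_{j=1}^k\big(W_{U_j,O_{j-1}}+c_jW_{U_*,O_j}\big).$$
On each set appearing here, $D$ is constant and has total mass $2N$. Hence $DS$ is symmetric, and so is $D\mathcal C(S)$.

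Every absolute row sum of $S$ is at most $1/5$. In the corresponding matrix norm,
$$\|\mathcal C(S)-I\|_\infty=\|2S(I+S)^{-1}\|_\infty\le\tfrac12.$$
Consider the symmetric matrix $D(\mathcal C(S)+\Pi)-I$. In row $p$, its diagonal entry exceeds the absolute off-diagonal sum by at least $D_{pp}/2-1\ge0$. Let $H_x$ be a Laplacian with this action. It does not depend on $\theta$.

**The loss.** For the combined graph, the matrix $I+Q$ in (3) is
$$D(\mathcal C(S)+\mathcal C(\Gamma))=2D(I+S)^{-1}(I-S\Gamma)(I+\Gamma)^{-1}.$$
Here we used $(I-S)(I+\Gamma)+(I+S)(I-\Gamma)=2(I-S\Gamma)$. We have $\Gamma y=0$, $y^\top\Gamma=0$, $D^{-1}y=y/2$ and $\|S\Gamma\|_\infty<1$. The loss is therefore
$$\frac12y^\top(I-S\Gamma)^{-1}(I+S)y=N+\frac12\sum_{j\ge0}y^\top(S\Gamma)^jSy.\tag{4}$$

Place sources and outputs on one side of a bipartition, and inputs and sinks on the other. Both $S$ and $\Gamma$ exchange the sides, so $(S\Gamma)^jS$ does too. Its source-to-source and sink-to-sink terms in (4) vanish. Its two cross terms are equal, because it is self-adjoint for the inner product given by $D$, and $D=2I$ on terminals. Thus the loss is
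$$N+\sum_{j\ge0}\mathbf 1_{U_*}^\top(S\Gamma)^jS\,\mathbf 1_{O_0}.$$

The vector $\Gamma\mathbf 1_{U_j}$ is supported on $O_j$ and has average $\delta g_j/3$ there. With $U_{k+1}=\emptyset$, it follows that
$$S\mathbf 1_{O_0}=\tfrac1{10}\mathbf 1_{U_1},\qquad
S\Gamma\mathbf 1_{U_j}=\varepsilon g_j(\mathbf 1_{U_{j+1}}+c_j\mathbf 1_{U_*}),\qquad
S\Gamma\mathbf 1_{U_*}=0.$$
By induction, the $j$-th summand is $\frac N{10}c_j\varepsilon^jg_1\cdots g_j$ for $1\le j\le k$, and zero otherwise. ∎

## C Proof of Proposition 2

Every number in $[-1,1]\cap\ell^{-1}\mathbb Z$ is an average of $2\ell$ signs. Therefore an $M\times B$ table with entries in this set defines a $(2\ell M,B)$-lookup. In particular, $\alpha$ is a $(2q^d,q)$-lookup.

Put $\eta=d^2/q\le\varepsilon/20$ and $u=\alpha(1-\alpha)$. We take $g=u/\eta$.

**The function $g$ is a lookup.** Let $\psi(z)=\mathbb 1[x(z)=\theta(z)]$, and let $\psi_j$ be its average over the first $j$ coordinates. Since $\mathbb E\psi_0^2=\alpha$ and $\psi_d=\alpha$,
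$$u=\sum_{j=1}^d\big(\mathbb E\psi_{j-1}^2-\mathbb E\psi_j^2\big)
=\sum_{j=1}^d\mathbb E_{y,y',z}\operatorname{Cov}_{\xi}\big(\psi(y,\xi,z),\psi(y',\xi,z)\big).\tag{5}$$
Here $y,y'\in\mathbb F_q^{j-1}$, $\xi\in\mathbb F_q$ and $z\in\mathbb F_q^{d-j}$ are independent and uniform.

Two univariate polynomials of degree less than $d$ agree everywhere or at fewer than $d$ points. In either case their agreement indicator has variance at most $d/q$. By Cauchy–Schwarz, each covariance in (5), multiplied by $q/d$, lies in $[-1,1]$. It also lies in $(dq)^{-1}\mathbb Z$.

This rescaled covariance depends on $x$ only through its restrictions to two lines. Index the columns of a table by the $q^{2d}$ pairs of univariate polynomials of degree less than $d$. Index the rows by $(j,y,y',z)$, and enter the corresponding rescaled covariance. For a given $j$ there are $q^{d+j-2}$ rows, each of which we repeat $q^{d-j}$ times. The table then has $dq^{2d-2}$ rows, and by (5) the entries selected by $x$ average to $u/\eta$. Conversion to signs, with $\ell=dq$, gives the stated size.

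**Recovering the agreement.** The smaller solution of $\alpha(1-\alpha)=u$ is
$$r(u)=\tfrac12\big(1-\sqrt{1-4u}\big).$$
If $x\ne\theta$, the Schwartz–Zippel lemma gives $\alpha\le\eta<1/2$, so $r(u)=\alpha$. If $x=\theta$, then $\alpha=1$ and $r(u)=0$. Hence
$$\alpha-r(u)=\mathbb 1[x=\theta].\tag{6}$$

**Replacing $r$ by a polynomial.** Since $k=\eta q^d$, the possible values of $u$ are among the distinct points
$$u_i=iq^{-d}(1-iq^{-d})\in[0,\eta],\qquad 0\le i\le k.$$
At these points, Newton's interpolation formula gives
$$r(u)=\sum_{j=1}^kr[u_0,\dots,u_j]\prod_{i<j}(u-u_i),\tag{7}$$
where we used $r(u_0)=r(0)=0$.

The function $r$ is analytic on $|u|<1/4$. It is bounded there by $r(1/4)=1/2$, since its Taylor coefficients are nonnegative. Each divided difference equals $r^{(j)}(\xi)/j!$ for some $\xi\in[0,\eta]$. Cauchy's estimate on a disc of radius $1/5$ bounds its absolute value by $5^j/2$.

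Now regard (7) as a polynomial in $\zeta=\varepsilon g$, so that $u=(\eta/\varepsilon)\zeta$. It has no constant term. The absolute coefficients of each factor $u-u_i$ sum to at most $\eta/\varepsilon+\eta\le1/10$. Those of the whole polynomial therefore sum to at most $\sum_{j\ge1}\frac125^j10^{-j}=\frac12$. Together with (6), this proves the proposition. ∎

## D Proof of Theorem 4.1 and Related Results

### D.1 Proof of Proposition 3

Let $H_0=I-\mathbf 1\mathbf 1^\top/n$, the Laplacian of the complete graph with weights $1/n$. For mean-centered $s$ and any Laplacian $L$,
$$s^\top(I+2L+H_0)^{-1}s=\tfrac12s^\top(I+L)^{-1}s.\tag{8}$$
Doubling all weights and adding $H_0$ to every intervention thus makes the graphs connected and halves the losses. It suffices to obtain gap $2\Delta$ with disjoint blocks, whose losses add.

By (1), $n\ge q^{5d}$. Choose a multiple $N$ of $2q^{d+1}$ in $[n/10,n/9]$, and put $\mu=2\Delta/N\le1/6$.

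**The cancellation block.** Apply Proposition 1 with every $g_j$ equal to the lookup $g$ of Proposition 2, and with $c_j=10\mu a_j$. The conditions hold because $\sum|c_j|\le5/6$ and $N\ge2d^2q^{2d-1}$. The block uses
$$4N+8d^4q^{5d-2}\le4N+n/100$$
agents. Its loss is
$$N+\mu N\big(\alpha-\mathbb 1[x=\theta]\big).\tag{9}$$
It remains to add a block whose loss is a constant minus $\mu N\alpha$.

**Part (i).** For each $z\in\mathbb F_q^d$, create a community of $n_0=N/q^d$ agents with no base edges. Since $2q$ divides $n_0$, there are mutually orthogonal, mean-centered vectors $\chi_b\in\{-1,1\}^{n_0}$ indexed by $b\in\mathbb F_q$. To obtain them, repeat the entries of nonconstant rows of the Sylvester–Hadamard matrix of order $2q$.

Give community $z$ the opinions $\chi_{\theta(z)}$. Intervention $x$ adds the complete bipartite graph between the two sign classes of $\chi_{x(z)}$, with edge weights $2\omega/n_0$. Its Laplacian is
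$$\omega\big(I-\mathbf 1\mathbf 1^\top/n_0+\chi_{x(z)}\chi_{x(z)}^\top/n_0\big).$$
The community's loss is $n_0/(1+2\omega)$ if $x(z)=\theta(z)$, and $n_0/(1+\omega)$ otherwise. By continuity, choose $\omega\in(0,1]$ with $\frac1{1+\omega}-\frac1{1+2\omega}=\mu$. The total loss of the communities is $N/(1+\omega)-\mu N\alpha$.

**Part (ii).** Here $\mu\le\delta/300=\varepsilon/10$. Apply Proposition 1 with $k=1$, $g_1=\alpha$ and $c_1=-10\mu/\varepsilon$. This block has fixed opinions, at most $4N+n/100$ agents, and loss $N-\mu N\alpha$.

In either case, adding (9) gives a constant minus $2\Delta\,\mathbb 1[x=\theta]$. We used at most $8N+n/50\le n$ agents, and at least $5N\ge n/2$ of them have nonzero opinions. Pad with agents of opinion zero, apply (8), and keep any $K$ elements of $\Omega$. The base edges form disjoint cycles, so $m\le n$. ∎

### D.2 Auxiliary Results

The following argument is standard.

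**Lemma 1.** *Suppose that (2) holds with $K\ge2$. Allow additional arms whose losses are at least $f_0$ and independent of $\theta$. For every learner, the expected regret averaged over $\theta$ is at least*

*(a) $\frac\Delta2\min\{T,\lfloor K/2\rfloor\}$;*

*(b) $\Delta T/4$, provided that $0<\Delta\le\frac\sigma2\sqrt{K/T}$.*

*Proof.* Let $P_0$ be the law of the interaction when all $K$ original arms have mean $f_0$. Until arm $\theta$ is first played, the interaction has the same law under $P_\theta$ and $P_0$. The average probability of playing it within the first $\min\{T,\lfloor K/2\rfloor\}$ rounds is therefore at most $1/2$. This proves (a).

For (b), let $T_\theta$ count the plays of arm $\theta$. Then $\mathrm{KL}(P_0,P_\theta)=\Delta^2\mathbb E_0T_\theta/(2\sigma^2)$. Pinsker's and Jensen's inequalities give
$$\frac1K\sum_\theta\mathbb E_\theta T_\theta\le\frac TK+\frac{T\Delta}{2\sigma}\sqrt{\frac TK}\le\frac{3T}4.\qquad∎$$

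We also use the MOSS algorithm of Audibert and Bubeck (2009). On $K$ arms with $\sigma$-subgaussian noise, its expected regret is at most $39\sigma\sqrt{KT}$ plus the sum of the gaps (Lattimore and Szepesvári, 2020, Theorem 9.1). For $\sigma=0$, trying each arm once gives the same bound.

### D.3 Proof of Theorem 4.1 and Corollary 1

**Lower bounds.** Let $\Delta_0=n/120$ for unknown opinions and $\Delta_0=\delta n/6000$ for known opinions. Apply Proposition 3 and Lemma 1(a) with $\Delta=\Delta_0$. If $\sigma>0$, also apply Lemma 1(b) with $\Delta=\min\{\Delta_0,\frac\sigma2\sqrt{K/T}\}$. The larger of the bounds is at least a universal constant times
$$\min\{\Delta_0T,\Delta_0K\}+\min\{\Delta_0T,\sigma\sqrt{KT}\}\ \ge\ \min\{\Delta_0T,\ \Delta_0K+\sigma\sqrt{KT}\}.$$

**Upper bounds.** All gaps are at most $n$, so MOSS gives the first bound. If $s$ is known, keep only the arms whose nominal loss is within $2\delta n$ of the nominal minimum. By Observation 1, this retains an optimal arm, and all remaining gaps are at most $4\delta n$. Run MOSS on these arms. ∎

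**The corollary.** Choose the largest $d$ satisfying the first inequality of (1). For fixed $\delta$, we have $\log n=(10+o(1))d\log d$, so $d^d=n^{1/10-o(1)}$. Thus $K=\lceil\exp(n^{1/11})\rceil$ is allowed for large $n$.

If $\delta=n^{-o(1)}$, then $d\to\infty$. Maximality gives $n<(600d^2/\delta)^{10(d+1)}$, so every $2\le K\le n^{d^d/(10d+10)}$ is allowed. In both cases, apply the theorem with $K\ge T$. ∎

### D.4 Proof of Proposition 4

Take the instance of Proposition 3(ii), in which $\|s\|^2=8N$ and $f_0=N$. Add the interventions $H_0$ and $H_0+b_eb_e^\top$, where $b_e$ is the signed incidence vector of a pair $e$ of agents. Denote their forest matrices by $X_0$ and $X_e$. The Sherman–Morrison formula gives
$$X_0-X_e=\frac{X_0b_eb_e^\top X_0}{1+b_e^\top X_0b_e},\qquad
b_e^\top X_0b_e=b_e^\top(2I+L_w)^{-1}b_e\le1.\tag{10}$$

**The new arms reveal nothing.** The opinions are supported on isolated agents of the base graph, so $X_0s=s/2$. The loss of $H_0$ is $4N$. The loss of arm $e$ is
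$$4N-\frac{(b_e^\top s)^2}{4(1+b_e^\top X_0b_e)}\ge4N-1\ge f_0.$$

If $b_e^\top s\ne0$, one endpoint of $e$ is isolated in the base graph. Then $b_e^\top X_0b_e$ is a sum of two diagonal entries of $(2I+L_w)^{-1}$. Flipping the sign stored in a cell amounts to exchanging the two agents of either one of its ports. For any given agent, we can choose a port that does not contain it. Hence the diagonal entries do not depend on $\theta$, and neither do the new losses. Lemma 1 still applies.

**The new arms are diverse.** Let $Z$ be symmetric with $Z\mathbf 1=0$. Put $Z'=X_0ZX_0$, so that $Z'\mathbf 1=0$, and define $G_{vv'}=Z'_{vv}+Z'_{v'v'}-2Z'_{vv'}$. Then $H_0GH_0=-2Z'$, which gives $\|G\|_F\ge2\|Z'\|_F$.

Base weights are at most $n$ and each agent has at most two base edges, so $X_0\succeq I/(6n)$. By (10),
$$\sum_e\langle X_0-X_e,Z\rangle^2\ge\tfrac18\|G\|_F^2\ge\tfrac12(6n)^{-4}\|Z\|_F^2.$$
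Choose $H_0$ with probability $1/2$, and a uniform pair $e$ otherwise. Then $\mathbb E\langle X,Z\rangle^2$ is at least one quarter of the average of $\langle X_0-X_e,Z\rangle^2$, which is $\Omega(n^{-6})\|Z\|_F^2$. This calculation holds for all admissible weights, including $\bar w$. ∎

## E Proof of Theorem 4.2

**Lower bound.** Fix $k$, and let $\Omega=[B]^k$ with $B\to\infty$. Each $g_j(x,\theta)=\mathbb 1[x_j=\theta_j]$ is a $(2,B)$-lookup. Apply Proposition 1 with $N=2$, $c_k=-1$ and all other coefficients zero, followed by (8). The resulting problem has $m=8kB$ and $n=m+8$.

With $\delta=m^{-a}$, it satisfies (2) with $K=B^k$ and $\Delta=\varepsilon^k/10$. Take $T=\lfloor K/(4\Delta^2)\rfloor$. Up to factors depending on $a$ and $k$, we have $T\asymp B^{k(1+2a)}$, and Lemma 1(b) gives regret $\Omega(B^{k(1+a)})$. A bound $Cn^CT^\beta$ therefore requires
$$k(1+a)\le C+\beta k(1+2a).$$
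Since $k$ is arbitrary, $\beta\ge\frac{1+a}{1+2a}=\frac12+\frac1{4a+2}$.

**Upper bounds.** We use Proposition 5.1 of Lattimore et al. (2020). Consider $K'$ arms with $1$-subgaussian noise and gaps at most one. If their means are uniformly within $\gamma$ of a linear function of known features in $\mathbb R^p$, phased elimination has expected regret
$$O\big(\sqrt{pT\log(TK')}+\gamma T\sqrt p\log T\big).\tag{11}$$

Let $T\ge2$. First reduce the number of arms. Place a grid of mesh at most $1/T$ on the ranges of the coordinates $s_v$ and $w_e/\bar w_e$, and keep one optimal arm for each grid point. Rounding $s$ changes every loss by at most $2n/T$. By Observation 1, so does rounding $w$. The restriction therefore costs at most $8n$ in total, and leaves $\log K'=O(n^2\log T)$.

Next, define
$$A_x=I+L_{\bar w}+H_x,\qquad E_x=A_x^{-1/2}(L_w-L_{\bar w})A_x^{-1/2}.$$
Admissibility gives $\|E_x\|_{\rm op}\le\delta\le1/2$. For every integer $\nu\ge0$, the Neumann series yields
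$$\Big|f(x)-\sum_{j=0}^{\nu}s^\top A_x^{-1/2}(-E_x)^jA_x^{-1/2}s\Big|\le2n\delta^{\nu+1}.$$
The sum is a linear combination, with known coefficients, of products of some $s_vs_{v'}$ with a monomial of degree at most $\nu$ in $w-\bar w$. There are at most $p=n^2\binom{m+\nu}{\nu}$ such products.

Apply (11) to the losses divided by $n$. Whenever $\delta^{\nu+1}\le T^{-1/2}$, we obtain
$$\mathbb ER_T=O\Big(n^3\binom{m+\nu}{\nu}^{1/2}\sqrt T\log T\Big).$$

If $\delta\le m^{-a}$, take $\nu=\lfloor\log T/(2a\log m)\rfloor$. Then $\binom{m+\nu}{\nu}\le2m^\nu\le2T^{1/(2a)}$, which proves $\beta(a)\le\frac12+\frac1{4a}$.

For general $\delta\le1/2$, take $\nu=\lfloor\frac12\log_2T\rfloor$. Then $\binom{m+\nu}{\nu}\le2^{m+\nu}\le2^m\sqrt T$, which proves the final statement. ∎
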